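# The effective dimension of a linear reduction of many independent discrete confounders

Claude

*Autonomous unpublished manuscript*

## Summary

When confounders are discrete, one linear score is always sufficient, but its link function may be too irregular to estimate. We determine how much of this reduction survives when the complexity of the link is limited. Suppose that the propensity score and the outcome regressions are Lipschitz functions of $d$ dense indices of $p$ independent, bounded, integer-valued covariates, and let $p\to\infty$. If $2\alpha$ is not an integer, the best approximation by $k$ linear scores and a link of complexity $p^\alpha$ has the same limiting error as the best approximation by $k+\lfloor2\alpha\rfloor$ scores of normal covariates. Each factor of $p^{1/2}$ thus buys exactly one index, and the limit is constant in between. For normal random coefficients and smooth links we also find the exact exponent of the error beyond the last step. A hold-out crossvalidation criterion based on $n=p^\alpha$ observations, with $\alpha>1$, obeys the same law. About $p^{(d-1)/2}$ strata of one linear score remove confounding, and polynomially fewer do not suffice in general.

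*Some key words*: Balancing score; Crossvalidation; Discrete covariate; Joint central subspace; Littlewood–Offord problem; Mutual information; Structural dimension.

## 1. Introduction

Treatment effects in observational studies are commonly estimated by comparing subjects with similar values of a balancing score (Rosenbaum & Rubin, 1983). Sufficient dimension reduction supplies linear scores for this purpose without a parametric model. Huang & Chan (2017) defined the joint central subspace, the smallest subspace that carries the dependence of the treatment and of each potential outcome on the covariates. They estimated its basis and dimension by minimizing a crossvalidation estimate of a prediction risk. Related linear methods are given by Luo & Zhu (2020) and Huang & Yang (2020), and a nonlinear version by Choi et al. (2026).

In their application, Huang & Chan (2017) reduced eleven covariates, most of them indicators, to a single score. What does such a finding mean when the covariates are discrete? The literature suggests two opposite answers. First, almost every linear score is one-to-one on a finite set, so every regression is a single-index regression (Bierens & Hartog, 1988). The structural dimension is then at most one, and a central subspace need not exist. Second, most low-dimensional projections of high-dimensional covariates behave like projections of normal covariates (Diaconis & Freedman, 1984; Hall & Li, 1993). This suggests that discreteness is harmless when the covariates are numerous.

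Neither answer describes what can be estimated. The first may need a link with exponentially many oscillations. The second concerns typical directions, whereas crossvalidation searches for the best one. Other treatments of discrete covariates leave them unreduced (Chiaromonte et al., 2002; Zeng et al., 2024).

In this paper we find the law that lies between these answers, for $p$ independent, bounded, integer-valued covariates and regressions driven by $d$ dense indices. With a link of complexity $N$, for example a step function with $N$ steps when $k=1$, a set of $k$ linear scores is asymptotically worth exactly

$$k+\lfloor2\log N/\log p\rfloor$$

scores of normal covariates, provided that $2\log N/\log p$ has a noninteger limit. For the kernel estimator of § 3·1, $N$ is the sample size $n$. One consequence is that the number of scores needed for consistent estimation decreases as the sample grows. Another is that, when $n=p^\alpha$ with $\alpha>1$, a crossvalidated single-index fit is consistent for every model in our class with at most three indices.

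The upper bounds use the old device of writing several integers as the digits of one number. Our main contribution is the matching lower bound, which holds for all scores. The closest results that we know are the inverse Littlewood–Offord theorems. Tao & Vu (2010) showed that if a sum of $p$ weighted random signs has an atom of mass at least $p^{-\alpha}$, then most weights lie in a generalized arithmetic progression of rank at most $2\alpha$. Nguyen & Vu (2011) gave optimal versions, including one for small balls. Those theorems describe the weights, apart from an exceptional set. We need the conditional distribution of other linear combinations given the scores, with enough precision to identify a limiting risk, and we obtain it by a direct information-theoretic argument. The idea of selecting a scale at which growth is slow comes from that literature, and the combination of multiscale entropy with the central limit theorem is in the spirit of Hochman (2014).

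## 2. Linear reduction of discrete covariates

### 2·1. *Notation and model*

Let $T$ be a binary treatment, let $Y(0),Y(1)\in[0,1]$ be the potential outcomes, and let $Y=Y(T)$. Treatment is assumed to be unconfounded given $X=(X_1,\ldots,X_p)^{\rm T}$. Limits are taken as $p\to\infty$, and $M$ is a fixed constant.

*Assumption* 1 (Discrete covariates). The covariates are independent. Each takes at least two integer values in $[-M,M]$ and no other values, and each value that it takes has probability at least $1/M$.

Let $\sigma_i^2={\rm var}(X_i)$ and $\xi_i=\{X_i-E(X_i)\}/\sigma_i$. For a $p\times d$ matrix $B$ with rows $b_i^{\rm T}$, put $U=B^{\rm T}\xi$. We call the components of $U$ indices, and use the word scores for linear combinations chosen by the analyst.

*Assumption* 2 (Joint index model). We have ${\rm pr}(T=1\mid X)=\pi(U)$ and $E\{Y(t)\mid X\}=m_t(U)$ $(t=0,1)$, where $g=(\pi,m_0,m_1):\mathbb R^d\to[0,1]^3$ is a fixed Lipschitz function and $1/M\le\pi\le1-1/M$. There is no direction in $\mathbb R^d$ along which $g$ is invariant.

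*Assumption* 3 (Dense indices). We have $B^{\rm T}B\to I_d$ and $\max_i|b_i|^2\le p^{-1+o(1)}$.

For $a\in[0,1]^3$, consider the prediction loss

$$(T-a_1)^2+(1-T)(Y-a_2)^2+T(Y-a_3)^2.\tag{1}$$

Let $\sigma_0^2$ be its expectation at $a=g(U)$. For a $p\times k$ matrix $W$ and a link $f:\mathbb R^k\to[0,1]^3$, its expectation at $a=f(W^{\rm T}\xi)$ is $\sigma_0^2+R(f,W)$, where

$$R(f,W)=E[\ell\{U,f(W^{\rm T}\xi)\}],$$

$$\ell(u,a)=\{\pi(u)-a_1\}^2+\{1-\pi(u)\}\{m_0(u)-a_2\}^2+\pi(u)\{m_1(u)-a_3\}^2.$$

For a binary outcome, Assumption 2 is an instance of the joint reduction model of Huang & Chan (2017), and (1) is their loss apart from constant weights on its terms.

Our benchmark is the risk for normal covariates. With $G\sim N(0,I_d)$, define

$$r_m=\min_{A\in\mathbb R^{d\times m}}\ \min_fE[\ell\{G,f(A^{\rm T}G)\}],$$

where $f$ is any measurable function. We may take the nonzero columns of $A$ to be orthonormal. The optimal $f$ then consists of ratios of normal averages of Lipschitz functions, and is Lipschitz. The minimum over $A$ is attained by compactness. By Assumption 2, $r_m>0$ for $m<d$ and $r_m=0$ for $m\ge d$.

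If $\xi$ were standard normal and $B^{\rm T}B=I_d$, then $W^{\rm T}\xi$ would equal $W^{\rm T}BU$ plus independent noise, and the smallest value of $R(f,W)$ would be $r_k$. Under Assumption 1 the smallest value is zero for every $k\ge1$.

We measure the complexity of a link by

$$v_k(f)=\sup_{\mathcal D}\sum_{D\in\mathcal D}\ \sup_{y,y'\in D}|f(y)-f(y')|^k,$$

where $\mathcal D$ ranges over the grids of congruent closed coordinate cubes in $\mathbb R^k$, with any side and origin. This is a grid version of the variation studied by Malý (1999). It is invariant under translation and dilation, and has two further properties.

First, $v_1(f)$ is at most the total variation of $f$, so a step function on $N$ arbitrary intervals has $v_1(f)\le2N$. Second, if $f$ has Lipschitz constant $L\ge1$ and is constant outside a union of $N$ unit cubes, then

$$v_k(f)\le C_kNL^k.\tag{2}$$

Indeed, for a grid of side $h\le1$, there are $O(Nh^{-k})$ cubes that contribute, each with oscillation $O(Lh)$. For $h>1$ there are $O(N)$. Thus $v_k$ counts the local averages that a smoother must form. Our object of study is

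$$R_k(N)=\inf\{R(f,W):W\in\mathbb R^{p\times k},\ v_k(f)\le N\}.$$

### 2·2. *Packing several indices into one score*

Let $\Theta=(\theta_1,\ldots,\theta_{k+j})$ be a matrix with $p$ rows and columns of norm at most 2. Choose an accuracy $\varepsilon\in(0,1]$ and a range $\lambda\ge1$. Put $\delta=\varepsilon p^{-1/2}$ and $\Lambda=8\lambda/\delta$.

*Step* 1. For $l\le j$, round the $i$th entry of $\theta_l$ to the nearest multiple of $\delta\sigma_i$. Leave the other columns unchanged, and call the result $\tilde\Theta$. Each column moves by at most $M\varepsilon$.

*Step* 2. Let $W$ have columns

$$\sum_{l=1}^{j+1}\Lambda^{j+1-l}\tilde\theta_l,\quad\tilde\theta_{j+2},\ \ldots,\ \tilde\theta_{j+k}.\tag{3}$$

PROPOSITION 1. *Under Assumption* 1, *any two possible values $\xi,\xi'$ in $\mathcal E=\{\xi:|\tilde\Theta^{\rm T}\xi|_\infty\le\lambda\}$ satisfy*

$$|\tilde\Theta^{\rm T}(\xi-\xi')|_\infty\le|W^{\rm T}(\xi-\xi')|_\infty.$$

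On $\mathcal E$, a Lipschitz function of the $k+j$ rounded combinations is therefore a Lipschitz function of $k$ scores. The price is that the range of the first score has grown by a factor of order $\Lambda^j$. All proofs are given in the Appendix.

### 2·3. *The limiting prediction risk*

The next result says that no other choice of scores is more economical. It concerns scores observed with noise. We write $I(\cdot\,;\cdot)$ for mutual information, and take all logarithms to base 2.

PROPOSITION 2. *Suppose that Assumptions* 1–3 *hold, and fix integers $k\ge1$ and $j\ge0$. Let $V=W^{\rm T}\xi+Z$, where $W$ is any sequence of $p\times k$ matrices and $Z\sim N(0,I_k)$ is independent of $\xi$. If $\limsup I(\xi;V)/\log p<(j+1)/2$, then*

$$\liminf\ \inf_fE[\ell\{U,f(V)\}]\ge r_{k+j},$$

*where the infimum is over all measurable $f$.*

We show in the Appendix that a link of complexity $N$ is insensitive to an amount of noise that leaves little more than $\log N$ bits of information. This gives our main result.

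THEOREM 1. *Suppose that Assumptions* 1–3 *hold, and fix integers $k\ge1$ and $j\ge0$.*

(i) *If $N/p^{j/2}\to\infty$, then $\limsup R_k(N)\le r_{k+j}$.*

(ii) *If $\limsup\log N/\log p<(j+1)/2$, then $\liminf R_k(N)\ge r_{k+j}$.*

*In particular, if $N=p^{\alpha+o(1)}$, where $\alpha>0$ and $2\alpha$ is not an integer, then*

$$R_k(N)\to r_{k+\lfloor2\alpha\rfloor}.$$

*Remark* 1. The limit does not depend on the distributions of the covariates or on arithmetic properties of $B$. For $\alpha<1/2$, the normal approximation gives the correct risk even after optimization over the scores. For $\alpha>(d-k)/2$, the reduction to $k$ scores is asymptotically lossless.

Beyond the last step the error tends to zero, and we can find its order for Lipschitz links. Let $R_k^*(N)$ be the infimum of $R(f,W)$ over links with Lipschitz constant at most one and matrices with $\det(I_k+W^{\rm T}W)^{1/2}\le N$. The determinant measures the volume occupied by the scores. For $k=1$, $N$ is essentially the Lipschitz constant allowed for a link of a standardized score.

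THEOREM 2. *Suppose that Assumptions* 1 *and* 2 *hold and that $g$ has bounded second derivatives. Let the rows of $B$ be drawn independently from $N(0,I_d/p)$, with risks computed conditionally on $B$. If $1\le k<d$ and $N=p^{\alpha+o(1)}$ with $2\alpha>d-k$, then*

$$\frac{\log R_k^*(N)}{\log p}\to1-\frac{2\alpha}{d-k}$$

*in probability.*

*Remark* 2. Up to factors $p^{o(1)}$, a polynomially small risk $\varepsilon^2$ therefore requires $N=(p^{1/2}/\varepsilon)^{d-k}$. For these coefficients, the construction in § 2·2 is optimal in its dependence on both $p$ and $\varepsilon$.

## 3. Crossvalidation and estimation of treatment effects

### 3·1. *The crossvalidation criterion*

The scores (3) depend on the unknown $B$, but crossvalidation finds equally good ones. We use a hold-out version of the criterion of Huang & Chan (2017), with independent training and validation samples, each of size $n$.

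Let $K\ge0$ be a continuously differentiable kernel on $\mathbb R^k$, with compact support and $K(0)>0$. Assume that $|\nabla K|\le C_\eta K^{1-\eta}$ for every $\eta\in(0,1)$. An example is $K(y)=\exp\{-1/(1-|y|^2)\}$ for $|y|<1$. Given training data $(T_i,Y_i,X^{(i)})$, put $K_i=K\{W^{\rm T}(x-X^{(i)})\}$ and

$$\hat g_W(x)=\left\{\frac{\sum_iT_iK_i}{1+\sum_iK_i},\ \frac{\sum_i(1-T_i)Y_iK_i}{1+\sum_i(1-T_i)K_i},\ \frac{\sum_iT_iY_iK_i}{1+\sum_iT_iK_i}\right\}.$$

The bandwidth is absorbed into $W$. Let ${\rm CV}(W)$ be the validation average of (1) at $a=\hat g_W(X)$. Let $\hat W$ minimize it over $p\times k$ matrices with Frobenius norm at most $n$, and write ${\rm CV}_k={\rm CV}(\hat W)$. Let $\hat R_k$ be the expectation of $\ell\{U,\hat g_{\hat W}(X)\}$ over a new subject, given the data.

THEOREM 3. *Suppose that Assumptions* 1–3 *hold, that $k\ge1$ is fixed, and that $n=p^{\alpha+o(1)}$ with $\alpha>1$. If $2\alpha$ is not an integer, then*

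$${\rm CV}_k-\sigma_0^2\to r_{k+\lfloor2\alpha\rfloor},\qquad\hat R_k\to r_{k+\lfloor2\alpha\rfloor}$$

*in probability. If $2\alpha>d-k$, both quantities tend to zero in probability, whether or not $2\alpha$ is an integer.*

The crossvalidation curve is thus the normal-theory curve shifted to the left by $\lfloor2\alpha\rfloor$ dimensions. When $\hat R_k\to0$, the difference of the two fitted outcome regressions is consistent in mean square for the conditional treatment effect. Since $\alpha>1$, one score achieves this whenever $d\le3$.

*Remark* 3. Suppose that $2\alpha$ is not an integer. Search over $1\le k\le k_{\max}$, with $k_{\max}\ge d$ fixed, and report the smallest $k$ whose criterion is within a fixed tolerance in $(0,r_{d-1})$ of the minimum. By Theorem 3, the reported dimension converges in probability to $\max(1,d-\lfloor2\alpha\rfloor)$. For $d=5$, it is three when $n=p^{1.25}$, two when $n=p^{1.75}$, and one when $n=p^{2.25}$.

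### 3·2. *Stratification on a single score*

A few strata of the right variable remove most confounding (Cochran, 1968). We now count the strata needed if that variable must be linear in $X$. Divide the real line into at most $N$ intervals, and let $\mathcal S$ indicate which contains a score $w^{\rm T}X$. Stratification replaces $\tau=E\{Y(1)-Y(0)\}$ by

$$\tau(\mathcal S)=E\{E(Y\mid T=1,\mathcal S)-E(Y\mid T=0,\mathcal S)\}.$$

COROLLARY 1. *Suppose that Assumptions* 1–3 *hold and $d\ge2$.*

(i) *If $N/p^{(d-1)/2}\to\infty$, the score and the intervals can be chosen so that $\tau(\mathcal S)-\tau\to0$.*

(ii) *Suppose that $m_t=\chi_t\circ\pi$ $(t=0,1)$, where $\chi_t:[0,1]\to[0,1]$ has derivative between two positive constants. If $\limsup\log N/\log p<(d-1)/2$, then $\liminf\inf_{\mathcal S}\{\tau(\mathcal S)-\tau\}>0$, where the infimum is over all scores and intervals.*

The monotonicity in (ii) prevents biases of opposite signs from cancelling.

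## 4. Discussion

For the discrete covariates studied here, the number of linear scores needed for adjustment depends on the sample size as well as on the population. A good single-index fit can justify adjustment for the fitted score without showing that one index drives treatment and outcome. Small coefficients also need care: in (3), relative perturbations of order $\Lambda^{-1}$ carry an entire index. Our asymptotic results do not apply to the eleven dependent covariates analysed by Huang & Chan (2017), and we do not claim that their fitted score has this form.

Several questions remain. We have not determined the limit in Theorem 1 throughout the windows $N=p^{j/2+o(1)}$. Theorem 3 is a first-order result for a global minimum over $W$. It does not identify the exact minimizer over $k$ among dimensions with limit zero, nor show that a local search would find $\hat W$. Finally, Proposition 1 does not use independence, but the lower bounds do, and it would be useful to extend them to dependent covariates.

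## Appendix

Positive constants $c$ and $C$ do not depend on $p$ or $W$. We pass to subsequences freely, since it suffices to prove each limit statement along some further subsequence of an arbitrary one.

### A·1. *Proposition* 1 *and the upper bounds*

*Proof of Proposition* 1. Put $s=\tilde\Theta^{\rm T}(\xi-\xi')$. Then $|s|_\infty\le2\lambda$, and $s_1,\ldots,s_j$ are integer multiples of $\delta$. If these all vanish, then $W^{\rm T}(\xi-\xi')=(s_{j+1},\ldots,s_{j+k})^{\rm T}$. Otherwise let $l\le j$ be the first position with $s_l\ne0$. The first score changes in absolute value by at least

$$\delta\Lambda^{j+1-l}-2\lambda\sum_{i=0}^{j-l}\Lambda^i\ge(8\lambda-4\lambda)\Lambda^{j-l}\ge|s|_\infty.\qquad\square$$

*Proof of Theorem* 1(i). Let $A$ and the Lipschitz function $\bar f$ attain $r_{k+j}$, and apply § 2·2 with $\Theta=BA$. On $\mathcal E$ the scores lie in

$$\Omega=[-2\lambda\Lambda^j,2\lambda\Lambda^j]\times[-\lambda,\lambda]^{k-1}.$$

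By Proposition 1, $f(W^{\rm T}\xi)=\bar f(\tilde\Theta^{\rm T}\xi)$ defines a $C$-Lipschitz function on the possible scores from $\mathcal E$. Extend each component to a $C$-Lipschitz function from $\mathbb R^k$ to $[0,1]$. Multiply it by a Lipschitz cut-off that equals one on $\Omega$ and vanishes at distance one from it. By (2),

$$v_k(f)\le C\lambda^k\Lambda^j.$$

Take $\lambda=1/\varepsilon\to\infty$ so slowly that this is at most $N$. Chebyshev's inequality gives ${\rm pr}(\xi\in\mathcal E)\to1$, and $E|\tilde\Theta^{\rm T}\xi-A^{\rm T}U|^2\le C\varepsilon^2$. Since $U\to G$ in distribution, $R(f,W)\to r_{k+j}$. $\square$

*Proof of the upper bound in Theorem* 2. Fix $0<\beta<\alpha/(d-k)-1/2$. Use the same construction with $A=I_d$, $\bar f=g$, $j=d-k$, $\varepsilon=p^{-\beta}$ and $\lambda=\log p$. With probability tending to one the columns of $B$ have norm at most 2. Hoeffding's inequality then gives ${\rm pr}(\xi\notin\mathcal E)\le C\exp(-c\lambda^2)$, so $R(f,W)\le C\varepsilon^2$.

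Multiplying $W$ by a constant makes the link 1-Lipschitz. By Hadamard's inequality, $\det(I_k+W^{\rm T}W)^{1/2}\le C\Lambda^{d-k}\le N$ for large $p$. Hence $R_k^*(N)\le Cp^{-2\beta}$. $\square$

### A·2. *Proposition* 2

Let $w_i^{\rm T}$ be the rows of $W$, and let $L=\lceil\log p\rceil$. Add dummy covariates with $b_i=0$ and $w_i=0$ to bring the total to $2^L$. Write $Z=\sum_iZ_i$, with independent $Z_i\sim N(0,2^{-L}I_k)$. For a set $S$ of coordinates, define

$$U_S=\sum_{i\in S}b_i\xi_i,\qquad V_S=\sum_{i\in S}(w_i\xi_i+Z_i),\qquad\phi_S=E(U_S\mid V_S).$$

For a partition of the coordinates into blocks $Q$, let $\mathcal G$ be the $\sigma$-field generated by the $V_Q$. Then $V$ is $\mathcal G$-measurable, and independence of the blocks gives $E(U\mid\mathcal G)=\sum_Q\phi_Q$. Put

$$\Phi=\sum_Q\phi_Q,\qquad\Delta_Q=U_Q-\phi_Q,\qquad\Delta=U-\Phi,\qquad\Sigma_p=\sum_Q{\rm var}(\phi_Q).$$

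LEMMA A1. *Suppose that a sequence of partitions satisfies $\sum_QE|U_Q|^4\to0$ and $\Sigma_p\to\Sigma$. Then the infimum of $E\{\ell(U,F)\}$ over $\mathcal G$-measurable $F$ has a limit $\rho(\Sigma)\ge r_{{\rm rank}(\Sigma)}$. Moreover, $\rho(\Sigma)>0$ unless $\Sigma=I_d$.*

*Proof.* Given $\mathcal G$, the $\Delta_Q$ are independent and centred. Their total conditional covariance $\sum_Q{\rm var}(U_Q\mid V_Q)$ is a sum of independent matrices. It has mean $B^{\rm T}B-\Sigma_p$, and each entry has variance at most $\sum_QE|U_Q|^4$. The sum of the conditional fourth moments tends to zero in mean.

By Lyapunov's theorem, the conditional law of $\Delta$ converges to $N(0,I_d-\Sigma)$ in probability, in the bounded Lipschitz metric. The same theorem gives $\Phi\to N(0,\Sigma)$ in distribution. Let $G_1\sim N(0,\Sigma)$ and $G_2\sim N(0,I_d-\Sigma)$ be independent. The functions $\ell(\cdot,a)$ are bounded and Lipschitz uniformly in $a$, so

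$$E\left[\min_aE\{\ell(\Phi+\Delta,a)\mid\mathcal G\}\right]\to\rho(\Sigma)=E\left[\min_aE\{\ell(G_1+G_2,a)\mid G_1\}\right].$$

With $G=G_1+G_2$, the vector $G_1-\Sigma G$ is independent of $G$. Hence observing $G_1$ is no better than observing $\Sigma G$, which proves the inequality.

If $\rho(\Sigma)=0$, continuity gives $g(u+v)=g(u)$ for all $u$ in the range of $\Sigma$ and $v$ in the range of $I_d-\Sigma$. These ranges span $\mathbb R^d$, so $g$ is invariant along the second. Assumption 2 forces $\Sigma=I_d$. $\square$

We next find a partition for which $\Sigma$ has small rank. Order the coordinates uniformly at random. At level $l$, divide them into $2^l$ consecutive blocks of equal size. Expectations and informations are computed for a fixed ordering, and ${\rm ave}$ denotes the average over orderings. With $S$ the first block at level $l$, put

$$H_l={\rm ave}\,I(\xi_S;V_S),$$

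where $\xi_S=(\xi_i:i\in S)$. Thus $H_l\ge0$ and $H_0=I(\xi;V)$.

LEMMA A2. *Suppose that $J\to\infty$, $J\le L$ and $2^J\max_i|b_i|^2\le1$. If $\limsup(H_0-H_J)/J<(j+1)/2$, then $\liminf\inf_fE[\ell\{U,f(V)\}]\ge r_{k+j}$.*

*Proof.* Put $m=k+j$. Let $S'$ and $S''$ be the two halves of the first block $S$ at level $l$, and define

$$\gamma_l={\rm ave}\,I(V_{S'};V_S),\qquad a_l=2^l\,{\rm ave}\,E|\phi_S|^2.$$

*Step* 1: two identities. Write $h$ for differential entropy. Since $V_S=V_{S'}+V_{S''}$ is a sum of independent terms, $I(V_{S'};V_S)=h(V_S)-h(V_{S''})$. Also $I(\xi_S;V_S)=h(V_S)-h(\sum_{i\in S}Z_i)$, and halving the block lowers the entropy of its noise by $k/2$. Therefore

$$\gamma_l=H_l-H_{l+1}+k/2.\tag{A1}$$

Let $Q$ range over the blocks at level $l+t$. Then $\phi_S=E(\sum_{Q\subset S}\phi_Q\mid V_S)$. By orthogonality and independence,

$$2^l\,{\rm ave}\,E\Big|\phi_S-\sum_{Q\subset S}\phi_Q\Big|^2=a_{l+t}-a_l.\tag{A2}$$

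In particular, $a_l$ is nondecreasing. It is at most ${\rm tr}(B^{\rm T}B)\le2d$ for large $p$.

*Step* 2: choice of a level. By (A1), there is $\eta>0$ such that the mean of $\gamma_0,\ldots,\gamma_{J-1}$ is at most $(m+1)/2-3\eta$ for large $p$. These numbers are nonnegative, so at least $cJ$ of them are at most $(m+1)/2-2\eta$.

Take $t=\lceil J^{1/2}\rceil$. Since $\sum_{l\le J-t}(a_{l+t}-a_l)\le2dt$, we can choose $l\le J-t$ with

$$\gamma_l\le(m+1)/2-2\eta,\qquad a_{l+t}-a_l\le Ct/J\to0.\tag{A3}$$

*Step* 3: choice of an ordering. For a block $Q$ at level $l+t$, boundedness of the covariates gives

$${\rm ave}\,E|U_Q|^4\le C\,{\rm ave}\Big(\sum_{i\in Q}|b_i|^2\Big)^2\le C\Big(4^{-l-t}+2^{-l-t}\max_i|b_i|^2\Big)\le C4^{-l-t}.\tag{A4}$$

Let $\Sigma_p$ refer to the partition at level $l+t$. We claim that the following quantities have averages tending to zero, where $S^*$ is either $S'$ or $S''$:

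$$2^lE\Big|\phi_S-\sum_{Q\subset S}\phi_Q\Big|^2,\qquad2^lE\Big|\phi_{S^*}-\sum_{Q\subset S^*}\phi_Q\Big|^2,\tag{A5}$$

$$\sum_QE|U_Q|^4,\qquad4^l\sum_{Q\subset S}E|\phi_Q|^4,\tag{A6}$$

$$\Big\|2^{l+1}\sum_{Q\subset S^*}{\rm var}(\phi_Q)-\Sigma_p\Big\|^2.\tag{A7}$$

For (A5), use (A2), (A3) and monotonicity of $a_l$. For (A6), use (A4) and Jensen's inequality.

For (A7), condition on the unordered partition at level $l+t$. The first term inside the norm is the mean of a simple random sample of size $2^{t-1}$ from the matrices $2^{l+t}{\rm var}(\phi_Q)$, whose population mean is $\Sigma_p$. By (A4), their squared norms have bounded average. The average of (A7) is therefore $O(2^{-t})$.

By (A3) and Markov's inequality, a proportion at least $c$ of the orderings satisfy

$$I(V_{S'};V_S)\le(m+1)/2-\eta.\tag{A8}$$

Hence we can fix orderings for which (A8) holds and (A5)–(A7) all tend to zero. Pass to a subsequence along which $\Sigma_p\to\Sigma$.

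*Step* 4: the rank of $\Sigma$. By (A5)–(A7) and Lyapunov's theorem,

$$2^{(l+1)/2}(\phi_{S'},\phi_S)\to(G',G'+G'')$$

in distribution, where $G'$ and $G''$ are independent $N(0,\Sigma)$ vectors. For this limit, $I(G';G'+G'')={\rm rank}(\Sigma)/2$.

Relative entropy is jointly lower semicontinuous under weak convergence (Posner, 1975), and hence so is mutual information. The data processing inequality and (A8) now give

$${\rm rank}(\Sigma)/2\le\liminf I(\phi_{S'};\phi_S)\le\liminf I(V_{S'};V_S)<(m+1)/2.$$

The rank is an integer, so it is at most $m$. Lemma A1 applies by (A6) and completes the proof. $\square$

*Proof of Proposition* 2. Apply Lemma A2 with $J=\lfloor\min(\log p,-\log\max_i|b_i|^2)\rfloor$. Assumption 3 gives $J/\log p\to1$, and $H_J\ge0$. $\square$

### A·3. *The lower bound in Theorem* 1

The next lemma shows that a noisy score with large information cannot put appreciable mass on a set of small volume.

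LEMMA A3. *Under Assumption* 1, *let $V=W^{\rm T}\xi+Z$ and $H=I(\xi;V)$. If $D\subset\mathbb R^k$ has volume at most $2^{H-s}$, where $s>0$, then*

$${\rm pr}(V\in D)\le C(H+1)/s^2+2^{-s/2}.$$

*Proof.* Let $q$ be the density of $V$, and put $\zeta=-\log q(V)$. Then $E(\zeta)=H+h(Z)\ge H$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives

$${\rm var}(\zeta)\le E\{{\rm var}(\zeta\mid\xi)\}+\sum_iE\{{\rm var}(\zeta\mid\xi_{-i},Z)\}.$$

Since $\nabla q(V)/q(V)=-E(Z\mid V)$, the Gaussian Poincaré inequality bounds the first term by $Ck$.

Let $q_i$ be the density of $V-w_i\xi_i$, and put $\omega_i=q_i(V-w_i\xi_i)/q(V)$. The numerator does not depend on $\xi_i$, so the $i$th term of the sum is at most $E(\log^2\omega_i)$. Now $\omega_i$ is the likelihood ratio of the joint law of $(\xi_i,V)$ to the product of its marginals. It is a posterior probability divided by a prior probability, so $\omega_i\le M$.

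For $0\le x\le M$ we have $x\ln^2x\le C(x\ln x-x+1)$. Integrating under the product law gives $E(\log^2\omega_i)\le CI(\xi_i;V)$. Independence of the covariates implies $\sum_iI(\xi_i;V)\le H$. Thus ${\rm var}(\zeta)\le C(H+1)$.

Chebyshev's inequality bounds ${\rm pr}(\zeta<H-s/2)$ by $C(H+1)/s^2$. The part of $D$ on which $q\le2^{-H+s/2}$ has probability at most $2^{-s/2}$. $\square$

*Proof of Theorem* 1(ii). Take any sequence $(f,W)$ with $v_k(f)\le N$. Choose $0<\alpha_1<\alpha_2<(j+1)/2$ with $N\le p^{\alpha_1}$ for large $p$. The function $H(x)=I(\xi;xW^{\rm T}\xi+Z)$ is continuous on $[0,\infty)$, and $H(0)=0$. Dilating $W$, with the corresponding change in $f$, alters neither the risk nor $v_k(f)$.

Suppose first that $H(x)<\alpha_2\log p$ for all $x$. Since $W^{\rm T}\xi$ takes finitely many values, we can dilate $W$ until $W^{\rm T}\xi$ is recovered from $V$ with probability at least $1-1/p$.

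Otherwise dilate $W$ so that $I(\xi;V)=\alpha_2\log p$. Call a cube of the unit grid bad if the oscillation of $f$ on it exceeds $(\log p)^{-2}$. There are at most $N(\log p)^{2k}$ bad cubes. The set $D$ of points within distance $\log p$ of one has volume at most $Cp^{\alpha_1}(\log p)^{3k}$, so ${\rm pr}(V\in D)\to0$ by Lemma A3. If $V\notin D$ and $|Z|\le\log p$, the segment from $V$ to $W^{\rm T}\xi$ meets $O(\log p)$ cubes, none of them bad. Then

$$|f(V)-f(W^{\rm T}\xi)|\le C/\log p.$$

In either case, $I(\xi;V)\le\alpha_2\log p$, and $f(W^{\rm T}\xi)$ differs from a function of $V$ by a quantity tending to zero in probability. Proposition 2 gives $\liminf R(f,W)\ge r_{k+j}$. $\square$

### A·4. *The lower bound in Theorem* 2

Fix $\beta>\alpha/(d-k)-1/2$ and put $\varepsilon=p^{-\beta}$. In the notation of § A·2, choose $J$ so that the block size $s=2^{L-J}$ lies between $(\log p)^2$ and $2(\log p)^2$. Then $J/\log p\to1$.

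*Step* 1: properties of $B$. For a set $Q$ of $s$ coordinates, let

$$\varrho_Q=\sup_u{\rm pr}(|2^{J/2}U_Q-u|\le\varepsilon\log p\mid B).$$

Esseen's inequality (Tao & Vu, 2006, Lemma 7.17) bounds the probability that a random vector in $\mathbb R^d$, with characteristic function $\psi$, lies in a ball of radius $x$ by $Cx^d\int_{|z|\le1/x}|\psi(z)|\,{\rm d}z$.

Let $\psi_i$ be the characteristic function of $\xi_i$, and let $\xi_i'$ be an independent copy of $\xi_i$. For a coordinate that is not a dummy, averaging over $b_i$ gives

$$E|\psi_i(2^{J/2}z^{\rm T}b_i)|^2=E\exp\{-2^J|z|^2(\xi_i-\xi_i')^2/(2p)\}\le\exp\{-c\min(|z|^2/s,1)\}.$$

A proportion $1-o(1)$ of the sets $Q$ contain at least $s/4$ such coordinates. For these sets,

$$E(\varrho_Q)\le C\{(\varepsilon\log p)^d+e^{-cs}\}\le C(\varepsilon\log p)^d.$$

Markov's inequality and standard normal tail bounds show that, with probability tending to one, $B$ has the following properties:

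(a) $\|B^{\rm T}B-I_d\|\le p^{-1/3}$ and $\max_i|b_i|^2\le C(\log p)/p$;

(b) $\varrho_Q\le\varepsilon^d(\log p)^{d+1}$ for a proportion $1-o(1)$ of the sets $Q$.

Take any sequence of such matrices. Suppose, for a contradiction, that along a subsequence some pair $(f,W)$ allowed in $R_k^*(N)$ has $R(f,W)\le\varepsilon^2$.

*Step* 2: information at the top level. Put $V=\varepsilon^{-1}W^{\rm T}\xi+Z$. Since $f$ is 1-Lipschitz and $\pi$ is bounded away from zero and one,

$$E|g(U)-f(\varepsilon V)|^2\le C\varepsilon^2.\tag{A9}$$

The normal law maximizes entropy for a given covariance, so

$$H_0\le\tfrac12\log\det(I_k+\varepsilon^{-2}W^{\rm T}W)\le\{\alpha+k\beta+o(1)\}\log p.\tag{A10}$$

Since $r_{d-1}>0$, (A9) and Lemma A2 with $j=d-k-1$ imply that

$$H_0-H_J\ge\{(d-k)/2-o(1)\}\log p.\tag{A11}$$

*Step* 3: recovery of the indices. Consider the partition at level $J$, and put $e^2=E|\Delta|^2=\sum_QE|\Delta_Q|^2$. The estimates in this step are uniform over orderings. By (a), all of $|U_Q|$, $|\phi_Q|$ and $|\Delta_Q|$ are bounded by a deterministic $\eta_p\to0$.

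Lemma A1 and (A9) force $\Sigma_p\to I_d$. Hence $e\to0$ and $\Phi\to G$ in distribution. Independence gives $E|\Delta|^4\le C(e^4+\eta_p^2e^2)$.

Let $\dot g$ be the Jacobian of $g$. Taylor's theorem shows that $g(U)-g(\Phi)-\dot g(\Phi)\Delta$ has $L_2$ norm at most $o(1)e$. Also, $\dot g(\Phi)\Delta$ is orthogonal to every $\mathcal G$-measurable vector. Therefore

$$\|g(U)-f(\varepsilon V)\|_2\ge\|\dot g(\Phi)\Delta\|_2-o(1)e.$$

By conditional independence and boundedness of the derivatives,

$$\|\dot g(\Phi)\Delta\|_2^2=\sum_QE|\dot g(\Phi)\Delta_Q|^2=\sum_QE|\dot g(\Phi-\phi_Q)\Delta_Q|^2+O(\eta_pe^2).$$

Here $\Phi-\phi_Q$ is independent of $\Delta_Q$. The matrices $E\{\dot g(\Phi-\phi_Q)^{\rm T}\dot g(\Phi-\phi_Q)\}$ converge uniformly to $E\{\dot g(G)^{\rm T}\dot g(G)\}$, which is positive definite by Assumption 2. The last display is thus at least $ce^2$, and (A9) gives $e\le C\varepsilon$.

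*Step* 4: information at the bottom level. Let $F_Q$ be the event $\{2^{J/2}|\Delta_Q|\le\varepsilon\log p\}$. By Step 3, ${\rm ave}\,{\rm pr}(F_Q)\ge1-C/(\log p)^2$. Under the product of the marginal laws of $\xi_Q$ and $V_Q$, this event has probability at most $\varrho_Q$. Data processing, applied to its indicator, gives

$$I(\xi_Q;V_Q)\ge{\rm pr}(F_Q)\log(1/\varrho_Q)-1.$$

By (b), $H_J\ge\{d\beta-o(1)\}\log p$. Together with (A10) and (A11), this yields

$$\alpha+k\beta\ge(d-k)/2+d\beta,$$

contrary to the choice of $\beta$. Hence $R_k^*(N)\ge p^{-2\beta}$ with probability tending to one. With § A·1, this proves Theorem 2. $\square$

### A·5. *Proof of Theorem* 3

Scores of $X$ and scores of $\xi$ differ by a translation and by bounded rescalings of the rows of $W$, so we use them interchangeably. For the first assertion put $j=\lfloor2\alpha\rfloor$, and for the second put $j=\max(d-k,0)$. In both cases $j/2<\alpha$. In the second case $r_{k+j}=0$, so the lower bounds below are trivial.

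*Step* 1: uniform convergence. Let $\hat R(W)$ be the expectation of $\ell\{U,\hat g_W(X)\}$ given the training data. The fitted values are Lipschitz in $W$ with constant at most $Cnp^{1/2}$. The permitted matrices have an $n^{-3}$-net with log-cardinality $O(p\log n)$. Hoeffding's inequality on this net shows that

$$\sup_W|{\rm CV}(W)-\sigma_0^2-\hat R(W)|\to0$$

in probability, since $p\log n=o(n)$. It remains to show that $\min_W\hat R(W)\to r_{k+j}$ in probability.

*Step* 2: the lower bound. For sums over any subset of the training sample, Hölder's inequality gives $\sum_i|\nabla K_i|\le C_\eta n^\eta(\sum_iK_i)^{1-\eta}$. As a function of the scores, the fit therefore has Lipschitz constant $O(n^\eta)$. It vanishes outside $O(n)$ unit cubes. By (2), its complexity is $O(n^{1+k\eta})$, whatever the data and $W$. Taking $\eta$ small in Theorem 1(ii) gives $\min_W\hat R(W)\ge r_{k+j}-o(1)$.

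*Step* 3: a good matrix. Take $f$, $W$ and $\Omega$ from the proof of Theorem 1(i), with $\lambda=1/\varepsilon=\log p$, and dilate the scores by $\log p$. Write $S=W^{\rm T}\xi$. This $W$ is permitted for large $p$. The Lipschitz constant of $f$ tends to zero, $R(f,W)\to r_{k+j}$, and ${\rm pr}(S\in\Omega)\to1$. Both $\Omega$ and the support of $f$ are covered by $p^{j/2+o(1)}=o(n)$ unit cubes.

Let $P_S$ be the law of $S$, and let $\kappa(y)=E\{K(y-S)\}$. Since $K(0)>0$, there is a grid of fixed side such that $\kappa(y)\ge cP_S(D)$ whenever $y$ belongs to a grid cube $D$. Consequently

$$\int_D\kappa^{-1}\,{\rm d}P_S\le C.\tag{A12}$$

Summing over cubes that meet $\Omega$ shows that $n\kappa(S)\to\infty$ in probability.

Each component of the fit has the form $\sum_iA_iO_iK_i/(1+\sum_iA_iK_i)$, where $(A,O)$ is $(1,T)$, $(1-T,Y)$ or $(T,Y)$. Let $f_l$ be the corresponding component of $f$, and put

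$$e=A\{O-f_l(S)\},\qquad b(y)=E\{eK(y-S)\}/\kappa(y).$$

At a score $y$, the fit minus $f_l(y)$ equals

$$\frac{\sum_ie_iK_i+\sum_iA_i\{f_l(S_i)-f_l(y)\}K_i-f_l(y)}{1+\sum_iA_iK_i}.\tag{A13}$$

The sums $\sum_ie_iK_i$ and $\sum_iA_iK_i$ have variances at most $Cn\kappa(y)$. Their means are $n\kappa(y)b(y)$ and at least $n\kappa(y)/M$, respectively. Thus, when $y$ is the score of a new subject, (A13) is at most $C|b(y)|+o(1)$ in absolute value, with probability tending to one.

*Step* 4: the smoothing bias. We have $\int_\Omega|b|\,{\rm d}P_S=E\{e\varphi(S)\}$, where

$$\varphi(s)=\int_\Omega{\rm sgn}\{b(y)\}K(y-s)\kappa(y)^{-1}\,{\rm d}P_S(y).$$

By (A12), $\varphi$ is bounded and Lipschitz, uniformly in $p$. It vanishes outside a fixed neighbourhood of $\Omega$.

For fixed $t>0$, add $t\varphi$ to $f_l$ and truncate to $[0,1]$. By (2), the resulting link has complexity at most $p^{j/2+o(1)}$. Its risk is at most

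$$R(f,W)-2tE\{e\varphi(S)\}+Ct^2.$$

Theorem 1(ii) forces $\limsup E\{e\varphi(S)\}\le Ct$. Since $t$ is arbitrary, $b(S)\to0$ in probability. Hence (A13) tends to zero in probability, and boundedness gives $\hat R(W)\to r_{k+j}$ in probability. $\square$

### A·6. *Proof of Corollary* 1

Write $\bar\pi=E\{\pi(U)\mid\mathcal S\}$. Unconfoundedness gives

$$\tau(\mathcal S)-\tau=E\left[\frac{{\rm cov}\{\pi(U),m_1(U)\mid\mathcal S\}}{\bar\pi}+\frac{{\rm cov}\{\pi(U),m_0(U)\mid\mathcal S\}}{1-\bar\pi}\right].\tag{A14}$$

For (i), use § A·1 with $k=1$ and $j=d-1$. Divide $\Omega$ into intervals of length at most $\varepsilon$ and add two half-lines. This needs at most $C\lambda\Lambda^{d-1}/\varepsilon$ strata, which is at most $N$ if $\lambda=1/\varepsilon\to\infty$ slowly enough. The link varies by at most $C\varepsilon$ on each bounded stratum. Hence $E|g(U)-E\{g(U)\mid\mathcal S\}|^2\to0$, and (A14) tends to zero.

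For (ii), the lower bound on the derivatives shows that (A14) is at least $cE\{\pi(U)-\bar\pi\}^2$. The upper bound on the derivatives shows that the step function $\{\bar\pi,\chi_0(\bar\pi),\chi_1(\bar\pi)\}$ has risk at most $CE\{\pi(U)-\bar\pi\}^2$. Thus $\tau(\mathcal S)-\tau\ge cR_1(2N)$ for every stratification. Theorem 1(ii), with $j=d-2$, gives $\liminf R_1(2N)\ge r_{d-1}>0$. $\square$
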